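\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Dimension Bound for the Quantum Information\\ Bottleneck of Totally Positive Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck function measures how much information about a label $Y$ a representation $W$ of data $X$ can retain at a given rate. If $W$ may be a quantum system, it is not known in general how large it has to be, even when $X$ and $Y$ are classical. We settle this for finite classical sources that are totally positive, meaning that the joint probability matrix has no negative minor in some ordering of the alphabets. This class contains arbitrary data labelled by a one-parameter exponential family or by an ordinal probit or logit model, with any number of labels. For these sources, every quantum encoder can be replaced by a classical one that is at least as good. The quantum and classical bottleneck functions therefore agree at every rate, and $|\cX|+1$ symbols attain the optimum. In the worst case over this class, the dimension needed for an additive error $\delta\le 1/2$ is $\Theta(|\cY|/\sqrt{\delta})$, for classical and quantum memories alike. The bound of Hirche and Winter for general sources is exponential in $|\cY|$.

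Finally, we show that shared entanglement does not help in source coding with a helper for these sources, and we give an upper bound for a class of quantum data. Arbitrary classical sources and the fully quantum case remain open.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $P_{XY}$ be the joint distribution of data $X$ and a label $Y$, both with finitely many values. The information bottleneck function~\cite{TPB} is
\begin{equation*}
 I_{XY}(R)=\max\{I(Y\!:\!W)\,:\,Y-X-W,\ I(X\!:\!W)\le R\},
\end{equation*}
and the maximum is attained with $|\cW|\le|\cX|+1$~\cite{WW}. We write $I_{XY}(R,N)$ for the maximum under the further constraint $|\cW|\le N$. Hirche and Winter~\cite{HW} asked for bounds that do not grow with the data alphabet. They showed that $(2/\epsilon)^{|\cY|}$ symbols suffice up to an error of order $\epsilon\log(|\cY|/\epsilon)$. For general sources, an exponent linear in $|\cY|$ cannot be avoided~\cite{Tal}.

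The quantum bottleneck function $I^q_{XY}(R)$ of a state $\rho_{XY}$ is the supremum of $I(Y:W)$ over channels $X\to W$ with $I(X':W)\le R$, where $X'$ purifies $X$ and $W$ has any finite dimension~\cite{GS,DHW}. Some of the bounds in~\cite{HW} allow quantum $X$ or $Y$, but all of them keep $W$ classical, and a quantum $W$ is left as the open problem. For quantum data it is now known that no dimension depending only on $|\cY|$ and the error suffices~\cite{Wolff,SZ}, and that the supremum need not be attained~\cite{Wolff}.

These counterexamples leave open the case of a quantum model fed with classical data. Here we may dephase $X$ before encoding it, since this preserves $I(Y:W)$ and does not increase $I(X':W)$. An encoder is then a list of density matrices $\rho_x$, and
\begin{equation*}
 I^q_{XY}(R)=\sup_{(\rho_x)}\{I(Y:W)\,:\,I(X:W)\le R\}.
\end{equation*}
It is asserted in~\cite[App.~B]{GS}, and repeated in~\cite{DHW}, that a classical $W$ is always optimal here. Hayashi and Yang~\cite{HY} dispute this and give examples in which a quantum memory beats a classical one of the same size. For unrestricted size the question is, to our knowledge, open. Beigi and Gohari~\cite{BG} raised the corresponding question for the Gray--Wyner region.

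The closest positive results concern binary data. For $|\cX|=2$, a qubit can be replaced by a classical variable~\cite{BG}, and so can a quantum system of any dimension~\cite{Stav}. That replacement preserves the mutual information for every input distribution, which is impossible for larger alphabets~\cite{BG}. In fact, Stav~\cite{Stav} shows that already on three letters the related quantity $\sup[I(Y:W)-I(Z:W)]$ admits no exact dimension bound in terms of $|\cX|$.

We call a source \emph{totally positive} if the rows and columns of the matrix $P_{XY}$ can be ordered so that all its minors are nonnegative~\cite{Karlin}. This is a standard condition for dependence through a single real score. It restricts neither the sizes of the alphabets nor the distribution of $X$. For totally positive sources we answer the question above by
\begin{enumerate}
 \item turning any quantum encoder into a classical one that is at least as good, so that $I^q_{XY}(R)=I_{XY}(R)$ for all $R$;
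 \item showing that $O(|\cY|/\sqrt\delta)$ classical symbols come within $\delta$ of this value, and that for some such sources no quantum memory of smaller order does; and
 \item deducing that shared entanglement does not enlarge their Wyner--Ahlswede--K\"orner region.
\end{enumerate}
We fall short of a dimension bound for the fully quantum case. In the final section we obtain only an upper bound on the function, for a class of quantum data.

The classical encoder is not a measurement of $W$, which would lose information about $Y$. We start from the fact that two quantum states can be traded for two distributions with the same Neyman--Pearson curve. This rests on Frenkel's integral formula~\cite{Frenkel,HT} and is also the mechanism behind the binary result in~\cite{Stav}. We join such pairs along the ordered labels, in the spirit of Lehmann's comparison of monotone experiments~\cite{Lehmann}. The new step is to carry the resulting classical model backwards through the label channel. All logarithms are natural, and letters of probability zero are discarded.

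\section{Classical models via hypothesis testing}
\label{sec:models}
A \emph{family} $\sigma=(\sigma_1,\dots,\sigma_n)$ is a list of nonzero positive semidefinite matrices of the same size, or a list of nonzero finite measures on $[0,1]$ that have densities. Let $w_i$ be the trace or total mass of $\sigma_i$, and put $w=\sum_i w_i$, $\bar\sigma=\sum_i\sigma_i$ and
\[
 \chi(\sigma)=\sum_i w_i\,D\big(\sigma_i/w_i\,\big\|\,\bar\sigma/w\big).
\]
For $w=1$ this is the mutual information between the index and the system. By the chain rule, replacing two entries $\sigma_i,\sigma_{i+1}$ by their sum lowers $\chi$ by exactly $\chi(\sigma_i,\sigma_{i+1})$. With $\sigma_{<j}=\sum_{i<j}\sigma_i$, it follows that
\begin{equation}
 \label{eq:chain}
 \chi(\sigma)=\sum_{j=2}^n\chi(\sigma_{<j},\sigma_j).
\end{equation}
A \emph{test} is a matrix or a function $P$ with $0\le P\le 1$, and $\langle\sigma_i,P\rangle$ stands for $\tr\sigma_iP$ or $\int P\,d\sigma_i$. The first lemma says that a pair which is easier to distinguish carries more information.

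\begin{lemma}
\label{lem:frenkel}
Let $(\sigma,\sigma')$ and $(\mu,\mu')$ be two pairs, each consisting of matrices or of measures, with the same masses. Suppose that for every test $P$ there is a test $Q$ with
\[
 \langle\mu,Q\rangle\le\langle\sigma,P\rangle,\qquad
 \langle\mu',Q\rangle\ge\langle\sigma',P\rangle .
\]
Then $\chi(\sigma,\sigma')\le\chi(\mu,\mu')$.
\end{lemma}
\begin{proof}
For real $\alpha,\alpha'$, let
\[
 m_\sigma(\alpha,\alpha')=\max_P\langle\alpha\sigma+\alpha'\sigma',P\rangle
 =\tr(\alpha\sigma+\alpha'\sigma')_+ ,
\]
and define $m_\mu$ likewise. The hypothesis gives $m_\sigma\le m_\mu$ when $\alpha\le0\le\alpha'$. Passing to the complementary tests gives the same when $\alpha'\le0\le\alpha$. For equal signs both sides agree.

Frenkel's formula~\cite{Frenkel}, in the form of~\cite{HT}, states that
\[
 D(\rho\|\omega)=\int_1^\infty\!\Big(\frac{\tr(\rho-\gamma\omega)_+}{\gamma}
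 +\frac{\tr(\omega-\gamma\rho)_+}{\gamma^2}\Big)d\gamma
\]
for density matrices $\rho,\omega$. For probability measures the same identity holds by direct integration. Hence $\chi(\sigma,\sigma')$ is the integral of $m_\sigma$ against a positive measure that depends only on the two masses, and the claim follows.
\end{proof}

Now let $\sigma$ be a family of matrices. A family of measures $\mu$ with the same length and the same masses is a \emph{model} for $\sigma$ if, for every $i<n$ and every $v\in[0,1]$, there is a test $P$ with
\begin{equation}
 \label{eq:model}
 \tr\sigma_iP\le\mu_i(v,1],\qquad
 \tr\sigma_{i+1}P\ge\mu_{i+1}(v,1].
\end{equation}
Thus a threshold test on the model never separates a letter from its upper neighbour better than quantum tests can. The test $P$ may depend on both $i$ and $v$, and these tests need not be jointly measurable. We first build a model on the labels.

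\begin{lemma}
\label{lem:top}
Every family $\tau=(\tau_1,\dots,\tau_K)$ of positive definite matrices has a model $\nu$ with $\chi(\nu)\ge\chi(\tau)$, whose densities $f_y$ are positive and have nondecreasing ratios $f_{y+1}/f_y$.
\end{lemma}
\begin{proof}
Let $w_y=\tr\tau_y$. For $y<K$ and $0\le s\le w_y$, put
\[
 b_y(s)=\max\{\tr\tau_{y+1}P\,:\,0\le P\le1,\ \tr\tau_yP=s\}.
\]
This function is concave. There are constants $0<c\le C$ with $c\tau_y\le\tau_{y+1}\le C\tau_y$. They give $b_y(s)\le Cs$ and $w_{y+1}-b_y(s)\ge c(w_y-s)$, with $b_y(0)=0$ and $b_y(w_y)=w_{y+1}$. By concavity, all slopes of $b_y$ lie in $[c,C]$.

Define $\nu$ through its tails $a_y(v)=\nu_y(v,1]$ by
\[
 a_1(v)=w_1(1-v),\qquad a_{y+1}(v)=b_y(a_y(v)).
\]
Each $a_y$ is Lipschitz and decreases from $w_y$ to $0$. The densities satisfy $f_{y+1}=b_y'(a_y)f_y$, and $b_y'(a_y(v))$ is positive and nondecreasing in $v$. An optimal test in the definition of $b_y(a_y(v))$ satisfies (\ref{eq:model}) with equality, so $\nu$ is a model.

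Fix $j\ge2$ and a test $P$, and choose $v$ with $a_j(v)=\tr\tau_jP$. If $a_{y+1}(v)\le\tr\tau_{y+1}P$, then
\[
 b_y(a_y(v))\le\tr\tau_{y+1}P\le b_y(\tr\tau_yP),
\]
and so $a_y(v)\le\tr\tau_yP$, because $b_y$ is strictly increasing. By downward induction this holds for all $y<j$. Lemma~\ref{lem:frenkel}, with $Q$ the indicator of $(v,1]$, now gives $\chi(\tau_{<j},\tau_j)\le\chi(\nu_{<j},\nu_j)$. Summing over $j$ with (\ref{eq:chain}) completes the proof.
\end{proof}

To move a model from the labels to the data, we consider two \emph{elementary operations} on families. A \emph{merge} replaces two neighbouring entries by their sum. A \emph{division} replaces one entry $\sigma_i$ by the two neighbouring entries $(1-t)\sigma_i$ and $t\sigma_i$, where $0<t<1$.

For families of measures with the same length, the same masses and $\bar\mu=\bar\nu$, we write $\mu\succeq\nu$ if
\[
 \sum_{i>j}\mu_i(v,1]\ge\sum_{i>j}\nu_i(v,1]\qquad\text{for all } j \text{ and } v .
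\]
This is the concordance order~\cite{Tchen}. Elementary operations preserve it: a merge removes one of the partial sums, and a division inserts a convex combination of two consecutive ones. The next lemma is the central step.

\begin{lemma}
\label{lem:step}
Let $\sigma$ be a family of matrices, $E$ an elementary operation, and $\mu'$ a model for $E\sigma$. Then $\sigma$ has a model $\mu$ with
\[
 \chi(\mu)-\chi(\sigma)\le\chi(\mu')-\chi(E\sigma)
 \quad\text{and}\quad E\mu\succeq\mu' .
\]
\end{lemma}
\begin{proof}
For the entries that $E$ leaves unchanged, we keep the corresponding measures of $\mu'$. We write $a_k(v)=\mu_k(v,1]$ and suppress $v$ when it is fixed.

\emph{Merge.} Suppose that $E$ merges $\sigma_i$ and $\sigma_{i+1}$. Let $\xi$ be the entry of $\mu'$ that belongs to their sum, with tail $A(v)=\xi(v,1]$. Put
\[
 \beta(s)=\max\{\tr\sigma_{i+1}P\,:\,\tr(\sigma_i+\sigma_{i+1})P=s\},
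\]
where $P$ ranges over tests. Then $\beta$ is concave, and $s-\beta(s)$ is the minimum of $\tr\sigma_iP$ under the same constraint. Both $\beta(s)$ and $s-\beta(s)$ are nondecreasing, as one sees by mixing an optimal test with $1$ and with $0$, respectively. We can therefore split $\xi=\mu_i+\mu_{i+1}$ by setting
\[
 a_{i+1}=\beta(A),\qquad a_i=A-\beta(A).
\]
These measures have the right masses, and $E\mu=\mu'$.

Condition (\ref{eq:model}) holds with equality for the pair $(i,i+1)$. For the pair $(i-1,i)$, the model $\mu'$ provides a test $P$ with $\tr\sigma_{i-1}P\le a_{i-1}$ and $s:=\tr(\sigma_i+\sigma_{i+1})P\ge A$. Then
\[
 \tr\sigma_iP\ge s-\beta(s)\ge A-\beta(A)=a_i .
\]
For the pair $(i+1,i+2)$, it provides a test with $s\le A$ and $\tr\sigma_{i+2}P\ge a_{i+2}$, and then $\tr\sigma_{i+1}P\le\beta(s)\le a_{i+1}$. So $\mu$ is a model.

The density $d\mu_{i+1}/d\xi=\beta'(A(v))$ is nondecreasing in $v$. By the Neyman--Pearson lemma, every test between $\mu_i$ and $\mu_{i+1}$ is dominated by a threshold test, and by construction every threshold test is matched by a test between $\sigma_i$ and $\sigma_{i+1}$. Lemma~\ref{lem:frenkel} gives $\chi(\mu_i,\mu_{i+1})\le\chi(\sigma_i,\sigma_{i+1})$. By the chain rule, this is the required inequality.

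\emph{Division.} Suppose that $E$ divides $\sigma_i$ into $(1-t)\sigma_i$ and $t\sigma_i$. Let $\mu'_-$ and $\mu'_+$ be the corresponding entries of $\mu'$, with tails $a_-$ and $a_+$. Condition (\ref{eq:model}) for this pair gives a test with $a_+/t\le\tr\sigma_iP\le a_-/(1-t)$. We set $\mu_i=\mu'_-+\mu'_+$. Its tail $a_i=a_-+a_+$ is a convex combination of $a_-/(1-t)$ and $a_+/t$, so
\begin{equation}
 \label{eq:sandwich}
 \frac{a_+}{t}\le a_i\le\frac{a_-}{1-t}.
\end{equation}
The test that $\mu'$ provides for $\sigma_{i-1}$ and $(1-t)\sigma_i$ has $\tr\sigma_iP\ge a_-/(1-t)\ge a_i$. The test that it provides for $t\sigma_i$ and $\sigma_{i+1}$ has $\tr\sigma_iP\le a_+/t\le a_i$. So $\mu$ is a model.

We have $\chi(E\sigma)=\chi(\sigma)$, while $\chi(\mu)\le\chi(\mu')$ by the chain rule. Finally, $E\mu$ and $\mu'$ differ in only one partial sum, where $ta_i$ takes the place of $a_+$. Hence (\ref{eq:sandwich}) gives $E\mu\succeq\mu'$.
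\end{proof}

The division is where the construction could have failed. The model may assign different measures to the two copies of a letter, although an encoder cannot tell the copies apart. Condition (\ref{eq:model}) forces this discrepancy to run against the order of the labels. Averaging it away therefore lowers the rate and improves the concordance at the same time.

\section{Application to the quantum information bottleneck function}
\label{sec:IB}
A channel $T(y|x)$ acts on families by $(T\sigma)_y=\sum_xT(y|x)\sigma_x$. Rescaling rows by positive numbers does not change the signs of minors, so $P_{XY}$ is totally positive exactly when the channel $P_{Y|X}$ is. Total positivity enters only through the following form of a classical factorization theorem.

\begin{lemma}
\label{lem:factor}
A stochastic matrix $T$ with nonnegative minors and no zero column acts on families as a composition of elementary operations.
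\end{lemma}
\begin{proof}
Append zero rows or columns to make $T$ square. Every square matrix with nonnegative minors is a product $B_1\cdots B_L$ of entrywise nonnegative matrices, each of them upper or lower bidiagonal~\cite{Cryer}, \cite[Ch.~2]{FJ}. View this product as a weighted network with layers $0,\dots,L$. Delete every vertex that lies on no path of positive weight from the first layer to the last. What remains of these two layers is $\cX$ and $\cY$.

Let $h_r(i)>0$ be the total weight of the paths from vertex $i$ of layer $r$ to the last layer. Then $h_0=h_L=1$, and the matrices $B_r(i,j)h_r(j)/h_{r-1}(i)$ are stochastic with product $T$. In each of them a letter has at most two successors, and for $i<i'$ no successor of $i$ exceeds a successor of $i'$. Such a matrix acts by dividing each letter among its successors and then merging the pieces with a common successor, which are neighbours.
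\end{proof}

We also need to quantize the model on the labels. Its monotonicity allows us to use a net on a curve, where~\cite{HW} uses a net on the whole simplex.

\begin{lemma}
\label{lem:quant}
Let $(Y,U)$ take values in $\{1,\dots,K\}\times[0,1]$, with positive joint densities $f_y(v)$ and nondecreasing ratios $f_{y+1}/f_y$. For every $N\ge1$ there is a partition of $[0,1]$ into at most $N$ intervals such that the interval $\hat U$ containing $U$ satisfies
\[
 I(Y:U)-I(Y:\hat U)\le\delta_N:=\frac{\pi^2(K-1)^2}{2N^2}.
\]
\end{lemma}
\begin{proof}
For $2\le j\le K$, the function $\theta_j=f_j/(f_1+\dots+f_j)$ is nondecreasing. Write $\theta_j=\sin^2\phi_j$ with $0\le\phi_j\le\pi/2$. Cut $[0,(K-1)\pi/2]$ into $N$ equal intervals, and take their preimages under the nondecreasing function $\sum_j\phi_j$. On each resulting interval $J$, the oscillations $\Delta_j$ of the $\phi_j$ satisfy $\sum_j\Delta_j\le(K-1)\pi/(2N)$.

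Put $\Ent(g)=\EE[g\log g]-\EE g\log\EE g$. If $a^2\le g\le b^2$ with $a \geq 0$ and $b>0$, then
\begin{equation}
 \label{eq:ent}
 \Ent(g)\le\EE\big[g\log(g/b^2)-g+b^2\big]\le2(b-a)^2 .
\end{equation}
The second step uses $2r^2\log r+1-r^2\le2(1-r)^2$ for $0\le r\le1$. Indeed, the right side minus the left side vanishes at $r=1$ and has derivative $-4(1-r+r\log r)\le0$.

By (\ref{eq:chain}), the information $I(Y:U\,|\,U\in J)$ equals
\[
 \sum_j\Pr(Y\le j\,|\,U\in J)\big[\Ent(\theta_j)+\Ent(1-\theta_j)\big],
\]
where the $j$th bracket is evaluated conditionally on $Y\le j$ and $U\in J$. By (\ref{eq:ent}), this bracket is at most twice the squared length of a chord of the unit circle with angle $\Delta_j$, and so at most $2\Delta_j^2$. The sum is thus at most $2(\sum_j\Delta_j)^2\le\delta_N$. Averaging over $J$ proves the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}
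\label{thm:main}
Let $P_{XY}$ be a totally positive source on finite alphabets. For all $R\ge0$ and $N\ge1$,
\[
 I_{XY}(R)=I^q_{XY}(R)\le I_{XY}(R,N+1)+\frac{\pi^2(|\cY|-1)^2}{2N^2}.
\]
In particular, the supremum over quantum encoders is attained by a classical one with $|\cW|\le|\cX|+1$.
\end{theorem}
\begin{proof}
Order the alphabets so that $T=P_{Y|X}$ has nonnegative minors, and let $K=|\cY|$. Consider a quantum encoder $(\rho_x)$ with $I_X:=I(X:W)\le R$, and write $I_Y:=I(Y:W)$. Mixing all $\rho_x$ slightly with the maximally mixed state does not increase $I_X$ and changes $I_Y$ continuously. We may therefore assume that they are positive definite. We may also assume $I_X>0$, since otherwise $I_Y=0$.

Put $\sigma_x=P_X(x)\rho_x$ and $\tau=T\sigma$, so that $\chi(\sigma)=I_X$ and $\chi(\tau)=I_Y$. Let $\nu$ be the model for $\tau$ from Lemma~\ref{lem:top}, and set $e=\chi(\nu)-I_Y\ge0$.

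Factor $T$ by Lemma~\ref{lem:factor}, and apply Lemma~\ref{lem:step} to the operations in reverse order. As elementary operations preserve $\succeq$, we obtain a model $\mu$ for $\sigma$ with
\begin{equation}
 \label{eq:key}
 \chi(\mu)\le I_X+e,\qquad T\mu\succeq\nu .
\end{equation}
Define a classical encoder by $\Pr(X=x,\,V\in\cdot\,)=\mu_x$. The joint law of $Y$ and $V$ is then $T\mu$. Take the partition that Lemma~\ref{lem:quant} gives for the law $\nu$, ignore intervals of length zero, and let $\hat V$ be the interval containing $V$. By (\ref{eq:key}) and data processing,
\begin{equation}
 \label{eq:rate}
 I(X:\hat V)\le I_X+e .
\end{equation}

To bound $I(Y:\hat V)$, define for $v$ in the interval $J$
\[
 g_y(v)=\log\frac{\nu_y(J)}{P_Y(y)\,\bar\nu(J)} .
\]
The laws $T\mu$ and $\nu$ have the same marginals. Nonnegativity of the relative entropy between their quantized versions therefore gives
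\[
 I(Y:\hat V)\ge\sum_y\int g_y\,d(T\mu)_y .
\]
Consider the signed measures $\zeta_j=\sum_{y>j}\big((T\mu)_y-\nu_y\big)$. By (\ref{eq:key}) we have $\zeta_0=0$, and every $\zeta_j$ has total mass zero and nonnegative upper tails. The step function $g_{j+1}-g_j$ is nondecreasing, since $\nu_{j+1}(J)/\nu_j(J)$ is an average of $f_{j+1}/f_j$ over $J$. Summation by parts yields
\[
 \sum_y\int g_y\,d\big((T\mu)_y-\nu_y\big)
 =\sum_{j=1}^{K-1}\int(g_{j+1}-g_j)\,d\zeta_j\ge0 .
\]
Since $\sum_y\int g_y\,d\nu_y$ is the mutual information of the quantized law $\nu$, Lemma~\ref{lem:quant} now gives
\begin{equation}
 \label{eq:info}
 I(Y:\hat V)\ge\chi(\nu)-\delta_N=I_Y+e-\delta_N .
\end{equation}

It remains to remove the excess $e$. Let $V'$ equal $\hat V$ with probability $\kappa=I_X/(I_X+e)$, and a new erasure symbol otherwise. Erasure multiplies both informations by $\kappa$. So (\ref{eq:rate}) gives $I(X:V')\le R$, and (\ref{eq:info}) gives
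\[
 I(Y:V')\ge\kappa(I_Y+e)-\delta_N\ge I_Y-\delta_N ,
\]
where the last step uses $I_Y\le I_X$. As $V'$ takes at most $N+1$ values, $I^q_{XY}(R)\le I_{XY}(R,N+1)+\delta_N$. Letting $N\to\infty$ shows $I^q_{XY}(R)\le I_{XY}(R)$. The reverse inequality holds because classical encoders are special quantum ones.
\end{proof}

For two labels, the error of order $N^{-2}$ is familiar from channel degrading~\cite{Tal,KT}. The theorem shows that total positivity preserves this order for any number of labels. The dependence on $|\cY|$ is optimal as well, even for quantum memories.

\begin{corollary}
\label{cor:size}
For $K\ge2$ and $0<\delta\le1/2$, let $N^*$ be the least dimension such that, for every totally positive source with $K$ labels and every $R$, some encoder of that dimension and rate at most $R$ comes within $\delta$ of $I^q_{XY}(R)$. Then
\[
 \frac{K-1}{12\sqrt\delta}\le N^*\le\frac{\pi(K-1)}{\sqrt{2\delta}}+2 .
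\]
The same bounds hold if the encoder is required to be classical.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix an integer $M\ge1/\sqrt{\pi\delta}$. Let $X=(j,s)$ be uniform over $1\le j<K$ and $s\in\{1/M,2/M,\dots,1\}$. Let $Y=j+1$ with probability $s$, and $Y=j$ otherwise. In lexicographic order, this channel is a block diagonal matrix, whose $M\times2$ blocks have nonnegative minors, followed by merges. It is therefore totally positive by the Cauchy--Binet formula.

Take $R=H(X)$, so that $I^q_{XY}(R)=I(X:Y)$. Suppose that a quantum encoder of dimension $N$ has $I(Y:W)\ge I(X:Y)-\delta$. Its rate is at most $\log N$. By Theorem~\ref{thm:main}, there is a classical $V$ with $I(X:V)\le\log N$ and
\[
 \EE\,d(X,V)=I(X:Y)-I(Y:V)\le\delta,
\]
where $d(x,v)=D(P_{Y|X=x}\|P_{Y|V=v})$.

Fix $v$. Let $q_j=\Pr(Y\in\{j,j+1\}\,|\,v)$ and $s_j=\Pr(Y=j+1\,|\,v)/q_j$, with $s_j$ arbitrary if $q_j=0$. Pinsker's inequality gives $d((j,s),v)\ge-\log q_j+2(s-s_j)^2$. With $\lambda=1/(2\delta)\ge1$, it follows that
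\[
 \EE_X\,e^{-\lambda d(X,v)}
 \le\frac{\sum_jq_j^\lambda}{K-1}\Big(\frac1M+\sqrt{\pi\delta}\Big)
 \le\frac{4\sqrt{\pi\delta}}{K-1}.
\]
Here we bounded the Riemann sum of a Gaussian by its maximal term plus its integral, and used $\sum_jq_j\le2$. The Gibbs variational inequality states that
\[
 D(P_{X|v}\|P_X)\ge-\lambda\,\EE[d(X,v)\,|\,v]-\log\EE_X\,e^{-\lambda d(X,v)} .
\]
Averaging over $v$ gives $N\ge(K-1)/(4\sqrt{\pi\mathrm{e}\delta})$, and $4\sqrt{\pi\mathrm{e}}<12$.
\end{proof}

The theorem also has an operational meaning. In the Wyner--Ahlswede--K\"orner problem~\cite{Wyner,AK}, a helper observes $X^n$ and a main encoder observes $Y^n$. They send classical messages at rates $R$ and $R'$ to a decoder, who must recover $Y^n$ with vanishing error. The achievable pairs are those with $R'\ge H(Y)-I_{XY}(R)$.

\begin{corollary}
\label{cor:product}
The equality $I^q_{XY}=I_{XY}$ holds for every finite product of totally positive sources. For a totally positive source, the Wyner--Ahlswede--K\"orner region does not change if the three parties share an arbitrary finite-dimensional entangled state, independent of the source.
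\end{corollary}
\begin{proof}
We use the standard single-letterization. Let the pairs $(X_i,Y_i)$ be independent, let $W$ encode $X^n$, and put $W_i=WY^{i-1}$. Then $W_i$ is a quantum encoder of $X_i$. The chain rule and data processing give
\begin{align*}
 \sum_iI(Y_i:W_i)&=I(Y^n:W),\\
 \sum_iI(X_i:W_i)&\le\sum_iI(X_i:WX^{i-1})=I(X^n:W).
\end{align*}
Replacing each $W_i$ by a classical encoder of $X_i$ alone, as in Theorem~\ref{thm:main}, proves the first claim.

For the second, let $M$ and $M'$ be the two messages, and let $B$ be the decoder's share of the entanglement. By no-signalling, $MB$ is a quantum encoder of $X^n$, and $B$ is independent of $X^n$. Hence $I(X^n:MB)\le nR$. The two displayed relations, Theorem~\ref{thm:main} and the concavity of $I_{XY}$ give $I(Y^n:MB)\le nI_{XY}(R)$. By Fano's inequality,
\[
 nH(Y)-o(n)\le I(Y^n:MM'B)\le nI_{XY}(R)+nR',
\]
which is the unassisted converse.
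\end{proof}

\subsection{Examples}
Suppose that the label depends on the data through a real score $\theta(x)$. The score may be any function, for instance the output of a neural network, and $P_X$ is arbitrary. If the label follows a one-parameter exponential family,
\[
 P_{Y|X}(y|x)=c(y)\,e^{\theta(x)t(y)-\psi(x)},
\]
we order the data by $\theta$ and the labels by $t$. The kernel $e^{\theta t}$ has nonnegative minors~\cite{Karlin}, so Theorem~\ref{thm:main} applies. Binomial regression is an instance.

In ordinal regression, $Y$ records which of $K$ consecutive intervals contains $\theta(X)+Z$, where $Z$ is independent noise. This source is totally positive whenever the density of $Z$ is a P\'olya frequency function, which includes Gaussian, logistic and Laplace noise~\cite{Karlin}. For such models, $O(K/\sqrt\delta)$ classical symbols compete with quantum memories of every size, however large the data alphabet is.

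The equality $I^q_{XY}=I_{XY}$ extends to finite $X$ and a real-valued label with a totally positive kernel, as in Poisson regression or for $Y=\theta(X)+Z$ with Gaussian $Z$. Each quantization of $Y$ into finitely many intervals is then a totally positive source. Moreover, $I(Y:W)$ is the supremum over these quantizations, by martingale convergence of the posterior $P_{X|Y}$.

Sources with $|\cX|=2$ or $|\cY|=2$ are always totally positive, as one sees by sorting the likelihood ratios. The ternary symmetric channel with distinct positive diagonal and off-diagonal entries is not, since no ordering of its columns makes all ratios of rows monotone.

\section{Quantum data}
\label{sec:qdata}
Theorem~\ref{thm:main} cannot hold for general quantum data, by the results of~\cite{Wolff,SZ}. It still yields a computable upper bound for some such sources. Consider a state $\rho_{XY}=\sum_y\rho^y\otimes|y\rangle\langle y|$, restricted to the support of $\rho=\sum_y\rho^y$, and put $M_y=\rho^{-1/2}\rho^y\rho^{-1/2}$. If these operators have a common eigenbasis $\{|z\rangle\}$, define the classical source
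\[
 P_{ZY}(z,y)=\langle z|\rho|z\rangle\,\langle z|M_y|z\rangle .
\]
For two labels, this is Matsumoto's reverse test~\cite{Matsumoto}.

\begin{corollary}
\label{cor:qdata}
If the operators $M_y$ commute and $P_{ZY}$ is totally positive, then $I^q_{XY}(R)\le I_{ZY}(R)$ for all $R$. Both hypotheses hold whenever $|\cY|=2$.
\end{corollary}
\begin{proof}
A suitable measurement of the purifying system $X'$ leaves $X$ in the subnormalized states $\rho^{1/2}|z\rangle\langle z|\rho^{1/2}$. Their traces are $P_Z(z)$, and their sum with weights $P_{Y|Z}(y|z)$ is $\rho^y$. Applying a channel $X\to W$ to them thus gives a quantum encoder of $Z$ with the same value of $I(Y:W)$. By data processing, $I(Z:W)\le I(X':W)$, and Theorem~\ref{thm:main} gives the bound. For two labels, $M_2=1-M_1$ commutes with $M_1$, and $P_{ZY}$ has only two columns.
\end{proof}

\section{Conclusion}
For totally positive classical sources, the quantum information bottleneck function equals the classical one at every rate. This gives an exact dimension bound for the quantum auxiliary system. It also determines, up to a constant factor, the dimension needed for approximation over this class, which is linear in the number of labels. The proof builds a classical encoder from the Neyman--Pearson curves of the quantum one, and never has to compress the quantum system itself.

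We have not decided whether $I^q_{XY}=I_{XY}$ for every classical source. Our construction can merge and divide neighbouring letters but cannot exchange them, and the ternary symmetric channel is a simple case that it does not reach. The problem of Hirche and Winter for quantum data also remains open, in the form of an explicit approximate bound that may depend on $|\cX|$.

\end{document}
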